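# NEAR-OPTIMAL DESIGN OF SEMICONDUCTOR WAFERS IN LINEAR TIME AND THE HARDNESS OF THEIR SIMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the cost of designing a semiconductor device with the cost of simulating it. The model is the stationary drift-diffusion system without recombination, on a three-dimensional wafer of fixed thickness between two planar contacts. For a fixed voltage and a fixed bound on the space charge, we show that the nonconvex doping design problem can be solved to within any fixed error of its *global* minimum in time proportional to the area of the wafer.

Simulation is much harder in the worst case. At every positive voltage there are a Debye length and a finite set of doping levels for which evaluating the objective at a prescribed doping is NP-hard, even to fixed accuracy. Voltage continuation can need a number of steps exponential in the area. The current it reaches at the scaled voltage $U$ has a sharp approximation threshold: every factor above $e^{U/2}$ is attained in linear time, and every factor below it is PSPACE-hard for suitable fixed parameters.

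**Key words.** Semiconductor design, drift-diffusion, global optimization, voltage continuation, computational complexity.

**AMS subject classifications.** 35J60, 49M25, 68Q17, 82D37.

## 1. Introduction.

An optimization problem constrained by a nonlinear equation is usually expected to cost many solutions of that equation. Burger and Pinnau [5] observed numerically that a doping profile can be optimized for the price of about two simulations. This raises two questions. Can a design that is globally near-optimal be guaranteed at low cost? And how does that cost compare with the cost of simulation?

We answer both questions for the wafer $\Omega=(0,m)^2\times(0,1)$, where $m\in\mathbb N$ measures the size of the problem. The wafer consists of $m^2$ unit cubes $K$, called *cells*. In Slotboom variables and the scaling of [5], the drift-diffusion system is

$$\lambda^2\Delta V=e^Vu-e^{-V}v-C,\tag{1.1}$$

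$$\operatorname{div}(e^V\nabla u)=0,\qquad \operatorname{div}(e^{-V}\nabla v)=0.\tag{1.2}$$

Here $V$ is the potential, $C\in L^\infty(\Omega)$ the doping profile and $\lambda$ the scaled Debye length. The sides carry homogeneous Neumann conditions. The bottom and top are undoped Ohmic contacts with bias $U\ge0$:

$$(V,u,v)=(0,1,1)\ \text{ on }\{x_3=0\},\qquad (V,u,v)=(U,e^{-U},e^{U})\ \text{ on }\{x_3=1\}.\tag{1.3}$$

A *steady state* is a weak solution in $(H^1\cap L^\infty)^3$. It is determined by $V$, and its current per unit area is

$$j=\frac1{m^2}\int_\Omega\big(e^{-V}\partial_3v-e^V\partial_3u\big)\,dx.\tag{1.4}$$

As in [5], the mobilities equal one and there is no recombination.

The idea of [5] is to exchange the roles of potential and doping. Given $W\in L^\infty(\Omega)$, solve $\Delta V=W$ and then the linear equations (1.2), with the above boundary conditions. The result is an exact steady state of the doping

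$$C[W]:=e^Vu-e^{-V}v-\lambda^2W.\tag{1.5}$$

Our starting point is that this exchange also makes the problem *local*. The influence of $W$ decays exponentially with distance at every bias, so designs for separate parts of the wafer can be glued together. The steady states of a prescribed doping have no such property, and we show that they can carry out long computations.

Section 2 discusses earlier work and states the results. Section 3 contains the estimates for the state equations, and Section 4 the optimization method. The hard devices are constructed in Section 5. Section 6 describes the limits of the results.

## 2. Design and Simulation of Semiconductor Wafers.

Hinze and Pinnau formulated dopant profiling as an optimal control problem [11], proved local convergence of Newton's method [12], and studied uniqueness of optimal designs [13]. The approach of [5] led to a globally convergent descent method [6] and to a method for two voltages with a linearized off-state [7]. These algorithms seek stationary points. For related problems in photonics, duality gives lower bounds on the optimum [1]. We know of no earlier algorithm for dopant profiling with a guarantee of global near-optimality at arbitrary bias and a linear running time.

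It has long been known that a device can have several steady states [18, 19]. The closest precedent for our results on continuation is due to Goldberg, Papadimitriou and Savani [10]. They proved PSPACE-completeness, and exponentially many reversals, for homotopies of Brouwer maps given by arithmetic circuits. In our setting the equations and the homotopy are fixed by physics, and only the source term $C$ can be chosen.

**2.1. Design.** On $\mathcal A=\{W:\|W\|_\infty\le B\}$ we minimize

$$Q(W)=\tfrac12|j(W)-j^*|^2+P(W),\qquad P(W)=\frac1{2m^2}\int_\Omega\Big(\epsilon|W-W^*|^2+\beta|C[W]-C^*|^2\Big)dx.\tag{2.1}$$

Up to normalization by the area, the choice $\beta=0$, $W^*=\Delta V^*$ gives the functional of [5]. The choice $\epsilon=0$ gives the doping penalty used in the approach of [11], here in $L^2$. The bound $B$ on the space charge is an additional constraint. By Lemma 3.1, all steady states of all dopings below a given bound are admissible once $B$ is large, independently of $m$.

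A *voxel function* of mesh $h$, with $1/h\in\mathbb N$, is constant on each cube (voxel) of the grid $h\mathbb Z^3$. We assume that $|j^*|,|W^*|,|C^*|\le M$. We also assume that $W^*$ and $C^*$ have $H^1$ norm at most $M$ on each open voxel of a fixed mesh $h_0$, so abrupt junctions are allowed. Reading a voxel average of the data counts as one arithmetic operation.

**THEOREM 2.1 (Global design).** *Fix $\lambda,U,B,M,h_0>0$ and $\epsilon,\beta\ge0$. There is an algorithm which, for every $m$ and $\eta\in(0,1)$, computes a voxel function $W\in\mathcal A$ with*

$$Q(W)\le\inf_{\mathcal A}Q+\eta,$$

*and computes $\inf_{\mathcal A}Q$ to within $\eta$. It uses at most $m^2\exp(c\eta^{-9})$ operations, where $c$ depends only on the fixed parameters. The doping $C[W]$ vanishes on the contacts.*

There is no smallness condition on the bias, and no assumption of uniqueness or nondegeneracy. Several voltages can be treated if a small mismatch between the dopings is accepted.

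**COROLLARY 2.2.** *Fix voltages $U_1,\dots,U_N$, and let $j_k$, $C_k$ denote (1.4), (1.5) at $U_k$. For targets $|j_k^*|\le M$, consider $\frac12\sum_k|j_k(W_k)-j_k^*|^2+P(W_1)$ on the tuples in $\mathcal A^N$ with $C_1[W_1]=\dots=C_N[W_N]$, and assume that such tuples exist. Within an operation bound of the same form, one can compute a tuple in $\mathcal A^N$ whose objective exceeds this infimum by at most $\eta$ and which satisfies*

$$m^{-2}\sum_k\|C_k[W_k]-C_1[W_1]\|_{L^2}^2\le\eta.$$

**2.2. Simulation.** A *technology* consists of a Debye length, a mesh $h_0$ and a finite set of rational numbers. Its dopings are the voxel functions of mesh $h_0$ with values in this set that vanish next to the contacts. Each is described by $O(m^2)$ bits, and only the area of the wafer grows.

The value of the objective at a prescribed doping is $\mathcal J(C)=\inf\{Q(W):W\in\mathcal A,\ C[W]=C\}$. Theorem 2.1 minimizes $\mathcal J$ to fixed accuracy in linear time. Yet evaluating $\mathcal J$ at a single point is hard.

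**THEOREM 2.3 (Evaluation).** *Let $U>0$, $\epsilon=0$ and $\beta=1$. There are a technology and constants $B,M,\eta_0>0$ for which the following hold, with $C^*$ ranging over the dopings of the technology.*

(a) *It is NP-hard to approximate $\mathcal J(C^*)$ to within $\eta_0$.*

(b) *Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $\inf_{\mathcal A}Q$ to within $\eta$ in time polynomial in $m$ and $1/\eta$.*

In practice, and in [5], devices are simulated by voltage continuation. A *$\theta$-steady state* of $C$ is a steady state of some $\tilde C\in L^\infty$ with $\|\tilde C-C\|_{L^2(K)}\le\theta$ in every cell. A *$\theta$-continuation* is a finite sequence of $\theta$-steady states with biases in $[0,U]$, starting at bias $0$ and ending at bias $U$, such that

$$\|V^{k+1}-V^k\|_\infty\le U/1000.\tag{2.2}$$

The bias need not be monotone, so arclength methods are included.

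The *branch* of $C$ is the connected component of the equilibrium in the set of all steady states with bias in $[0,U]$, in the uniform topology. It always reaches the bias $U$ (Lemma 3.1). By connectedness, each of its states at bias $U$ is the end of $0$-continuations with arbitrarily small steps.

**THEOREM 2.4 (Continuation).** *For every $U>0$ there are a technology and $\theta>0$ with the following property. For each $m\ge2$ there is a doping for which the bias crosses the interval $[0.66U,0.84U]$ at least $3^{m^2-2}$ times along every $\theta$-continuation.*

**THEOREM 2.5 (Sharp threshold).** *Let $U>0$ and $\alpha>1$.*

(a) *If $\alpha>e^{U/2}$, then for every technology one can compute, in $O(m^2)$ operations, a number within a factor $\alpha$ of the current of every steady state at bias $U$.*

(b) *If $\alpha<e^{U/2}$, then for some technology it is PSPACE-hard to compute a number within a factor $\alpha$ of the current of at least one state of the branch at bias $U$.*

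## 3. Analysis of the State Equations.

**3.1. Bounds and Existence of the Branch.** Let $V_0$ be the equilibrium potential. It is the unique solution of $\lambda^2\Delta V_0=2\sinh V_0-C$ that vanishes on both contacts and satisfies the Neumann condition on the sides. Put

$$\Lambda(\sigma)=m^{-2}\min\Big\{\int_\Omega\sigma|\nabla z|^2:\ z=x_3\text{ on the contacts}\Big\},\qquad G=\Lambda(e^{V_0})+\Lambda(e^{-V_0}).$$

The first lemma uses standard arguments (cf. [17]).

**LEMMA 3.1.** *Every steady state at bias $U$ satisfies $e^{-U}\le u\le1\le v\le e^U$, $V_0\le V\le V_0+U$, and*

$$(1-e^{-U})G\le j\le(e^U-1)G.\tag{3.1}$$

*Moreover, $\|\Delta V\|_\infty$ is bounded in terms of $\lambda$, $U$ and $\|C\|_\infty$. The branch is compact and contains a state of bias $U$.*

*Proof.* The bounds on $u,v$ follow from the maximum principle. The function $\varphi=V-V_0$ solves

$$\lambda^2\Delta\varphi=f(x,\varphi):=e^{V_0}(e^\varphi u-1)-e^{-V_0}(e^{-\varphi}v-1).\tag{3.2}$$

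Since $f$ increases in $\varphi$ and $f(x,0)\le0\le f(x,U)$, we have $0\le\varphi\le U$. The maximum principle also gives $|2\sinh V_0|\le\|C\|_\infty$, so (1.1) bounds $\Delta V$. Inequality (3.1) follows from the monotonicity and homogeneity of $\Lambda$ and the identity

$$j=(1-e^{-U})\Lambda(e^V)+(e^U-1)\Lambda(e^{-V}).\tag{3.3}$$

Given a bias $s\in[0,U]$ and $\tilde\varphi\in C(\overline\Omega)$, truncate $\tilde\varphi$ to $[0,U]$, solve (1.2) with potential $V_0+\tilde\varphi$, and then solve (3.2). This defines a continuous map of $(s,\tilde\varphi)$ whose range is bounded in $H^2$, hence precompact in $C(\overline\Omega)$. The map vanishes for $s=0$, and its fixed points are the steady states. The Leray–Schauder continuation theorem [16] gives a connected set of fixed points meeting both $s=0$ and $s=U$. □

**3.2. Locality.** By even reflection, solutions on any rectangular wafer extend to the slab $\mathbb R^2\times(0,1)$. This allows us to compare wafers of different sizes. Let $d(K,K')$ be the distance between cell centres, and set

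$$[g]_K=\sup_{K'}e^{-\gamma d(K,K')}\|g\|_{L^2(K')}.$$

The triangle inequality gives $e^{-\gamma d(K,K')}[g]_{K'}\le[g]_K$. Until the end of Section 4, the constants $c$ and $\gamma$ are independent of $m$ and $\eta$.

**LEMMA 3.2.** *Let $z$ vanish on the boundary of the slab, have uniformly bounded $H^1$ norms on cells, and solve*

$$-\operatorname{div}(\sigma\nabla z)+bz=g+\operatorname{div}F,$$

*where $\sigma>0$, $1/\sigma$ and $b\ge0$ are bounded. For all sufficiently small $\gamma>0$, depending on these bounds,*

$$\|z\|_{H^1(K)}\le c([g]_K+[F]_K).$$

*If $\sigma$ is constant and $F=0$, then $\|z\|_{L^\infty(K)}+\|z\|_{H^2(K)}\le c[g]_K$.*

*Proof.* Let $\omega=e^{-2\gamma\rho}$, where $\rho$ is the horizontal distance from the centre of $K$. Poincaré's inequality in $x_3$ gives $\|\omega z\|_2\le\|\omega\nabla z\|_2$. Testing with $\omega^2z$ therefore yields

$$\|\omega\nabla z\|_2^2\le c\gamma\|\omega\nabla z\|_2^2+c(\|\omega g\|_2+\|\omega F\|_2)\|\omega\nabla z\|_2.$$

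For small $\gamma$ the first term on the right is absorbed. Also $\|\omega g\|_2\le c[g]_K$, and likewise for $F$. The last assertion follows from local $H^2$ regularity up to the flat boundary and the embedding $H^2\subset L^\infty$. □

Write $j$ and $P$ as the means of their cell contributions $j_K$ and $P_K$.

**LEMMA 3.3.** *For $|W|\le B$, the quantities $\|V\|_{H^2(K)}$, $\|u\|_{H^1(K)}$, $\|v\|_{H^1(K)}$, $|j_K|$ and $P_K$ are at most $c$. For two such controls,*

$$\|u-u'\|_{H^1(K)}+\|v-v'\|_{H^1(K)}\le c\sup_{K'}e^{-\gamma d(K,K')}\|V-V'\|_{L^\infty(K')}.\tag{3.4}$$

*If the reference data agree on $K$, then*

$$|j_K(W)-j_K(W')|+|P_K(W)-P_K(W')|\le c[W-W']_K.\tag{3.5}$$

*Proof.* Subtract from $V,u,v$ the affine functions of $x_3$ with the same contact values. Lemma 3.2, applied first to $V$ and then to $u$ and $v$, gives the bounds. Next apply it to

$$-\operatorname{div}(e^V\nabla(u-u'))=\operatorname{div}((e^V-e^{V'})\nabla u')$$

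and to the analogous equation for $v-v'$. This gives (3.4). Finally, $\|V-V'\|_{L^\infty(K)}\le c[W-W']_K$ by the same lemma. Inserting these estimates in (1.4), (1.5) and (2.1) proves (3.5). □

## 4. A Fast Global Optimization Method.

We cut the wafer into blocks, search each block exhaustively, and combine the results. Such cutting is the basis of approximation schemes for planar graphs and spin systems [2, 3]. The pruning of lists goes back to the knapsack problem [14]. Lemma 3.3 makes both techniques available here.

*Proof of Theorem 2.1.* It suffices to obtain an error $c\eta$, and we may assume that $L=1/\eta$ is an integer. Put $h=h_0\eta^2$. A *candidate* is a voxel function of mesh $h$ with values in $\eta\mathbb Z\cap[-B,B]$ that vanishes in the voxels touching the contacts. By (1.3) and (1.5), its doping vanishes on the contacts.

*Step 1: Discretization.* We claim that for every $W\in\mathcal A$ there is a candidate $\hat W$ with

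$$|j(\hat W)-j(W)|\le c\eta,\qquad P(\hat W)\le P(W)+c\eta.\tag{4.1}$$

Let $\Pi$ denote averaging over voxels, and put $W'=\Pi W$. Solving a Neumann problem in each voxel gives $W-W'=\operatorname{div}F$ with $\|F\|_{L^2(K)}\le ch$. Hence $\|V-V'\|_{H^1(K)}\le ch$ by Lemma 3.2. Agmon's inequality $\|z\|_\infty^2\le c\|z\|_{H^1}\|z\|_{H^2}$ on each cell gives $\|V-V'\|_\infty\le c\eta$. By (3.4), the currents differ by at most $c\eta$.

The function $\rho=e^Vu-e^{-V}v$ is bounded in $H^1(K)$, so $\|\rho'-\Pi\rho\|_{L^2(K)}\le c\eta$. Thus, in $L^2(K)$,

$$C[W']-C^*=\Pi(C[W]-C^*)+O(\eta),\qquad W'-W^*=\Pi(W-W^*)+O(\eta).$$

Since $\Pi$ is a contraction, $P(W')\le P(W)+c\eta$. Now round $W'$ towards zero and set it to zero next to the contacts. This changes it by at most $c\eta$ in each $L^2(K)$, so (3.5) gives (4.1).

*Step 2: Cutting.* Partition the wafer into rectangular blocks with integer sides in $[L,2L)$. If $m<L$, use a single block. Regard each block $b$ as a wafer with insulating sides, and let $(j_b,P_b)$ be its current and penalty per unit area.

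The reflected extensions of $W$ and of $W|_b$ agree on $b$. By (3.5), their contributions in a cell at distance $d$ from the sides of $b$ differ by at most $ce^{-\gamma d}$. These differences sum to at most $cL$ over the block. Therefore

$$\Big|(j,P)(W)-\sum_b\frac{|b|}{m^2}(j_b,P_b)(W|_b)\Big|\le c\eta\qquad\text{for all }W\in\mathcal A.\tag{4.2}$$

For a single block the left side is zero.

*Step 3: Searching the blocks.* A block has at most $c\eta^{-8}$ voxels, and hence at most $\exp(c\eta^{-9})$ candidates. For each candidate, compute $(j_b,P_b)$ to within $O(\eta)$ and round it to $\eta\mathbb Z^2$. This involves three linear elliptic problems with $H^2$ solutions on a box of diameter $O(L)$. Standard finite elements need a number of operations polynomial in $L$. Keep one candidate for each resulting vector, which leaves a list of at most $c\eta^{-2}$ entries.

*Step 4: Combining.* Merge the blocks in pairs along a balanced binary tree. At level $l=1,2,\dots$, form the area-weighted mean of every pair of entries from the two lists. Keep one result in each occupied square of a grid of mesh $\eta/l^2$, with pointers to its two constituents.

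By induction, every choice of candidates in all blocks is represented in the final list up to an error $\eta\sum l^{-2}\le2\eta$ in each coordinate. Level $l$ has at most $2^{1-l}m^2$ merges, each costing $O((l^2/\eta)^4)$. The total cost of this step is $O(m^2\eta^{-4})$.

Choose the final entry $(j,P)$ that minimizes $\frac12|j-j^*|^2+P$, and recover its control from the pointers. By (4.1) and (4.2), both this value and the true objective of the control are within $c\eta$ of $\inf_{\mathcal A} Q$. □

*Proof of Corollary 2.2.* Use $N$-tuples of candidates. Record the $N$ currents, the penalty, and the mismatch $m^{-2}\sum_k\|C_k[W_k]-C_1[W_1]\|_2^2$. The mismatch satisfies (3.5), (4.1) and (4.2) by the same proofs as $P$. The lists now have $O((l^2/\eta)^{N+2})$ entries, so the merging cost is still linear in $m^2$. Every tuple with a common doping is represented by a final entry with mismatch at most $c\eta$. Minimize over the entries with this property. □

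*Proof of Theorem 2.5(a).* By (3.1), the number $2G\sinh(U/2)$ is within a factor $e^{U/2}$ of every current. Since $G\ge1/c$, it suffices to compute $G$ to a small fixed additive error.

The difference $z$ of two equilibrium potentials solves $-\lambda^2\Delta z+bz=C-C'$ with $0\le b\le c$. Hence $\|z\|_{L^\infty(K)}\le c[C-C']_K$ by Lemma 3.2. The minimizers defining $\Lambda(e^{\pm V_0})$ satisfy (3.4). As in Step 2, $G$ is within $c/L$ of the weighted mean of its values on the blocks. For fixed $L$ only finitely many block dopings occur, and their values are read from a table. □

## 5. Hard Examples.

We first show that a doping can impose prescribed relations between signals in neighbouring cells. We then use such relations to build three devices. Throughout, $s\in[U/2,U]$ is the bias, and a *signal* $y\in[0,1]$ is represented by the value $e^{-sy}$ of $u$.

**5.1. Transistor Networks.** A network has two *supply* nodes, with values $1$ (bottom) and $e^{-s}$ (top), four *input* nodes without incident edges, and internal nodes. Each edge $E$ has a weight $g_E>0$ and a *gate* node $E^*$. The node values $\xi_a$ obey

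$$\sum_{E=ab}\frac{g_E}{\xi_{E^*}}(\xi_a-\xi_b)=0\qquad\text{at every internal node }a.\tag{5.1}$$

This is the pseudo-conductance law of transistors in weak inversion [20]. The next lemma generates Bernstein polynomials by coin tossing, as in [15].

**LEMMA 5.1.** *Every continuous $F:[U/2,U]\times[0,1]^4\to[0,1]$ is a uniform limit of signals at an internal node of a network, viewed as functions of the bias and the input signals. The networks can be chosen so that all gates are supplies or inputs, every internal node is connected to a supply, and $\sum g_E$ is arbitrarily small.*

*Proof.* Let $y_1,\dots,y_4$ be the inputs, and let $y_0=1$ be the signal of the top supply. Put $p_i=e^{sy_i}/(1+e^{sy_i})$. The map $(s,y)\mapsto p$ is a homeomorphism onto a compact subset of $[0,1]^5$. By Tietze's theorem there is a continuous $\Theta:[0,1]^5\to(0,1)$ such that $\Theta(p)$ is as close as we wish to $(1-e^{-sF})/(1-e^{-s})$.

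Take a binary tree of depth $5n$. Give the edges of level $l$ the weight $A^l$, and divide the levels into five groups of $n$. In group $i$, the right edges are gated by the node carrying $y_i$. All other edges are gated by the bottom supply. A leaf reached by $k_i$ right turns in group $i$, for $i=0,\dots,4$, is joined to the top supply with weight $A^{5n+1}\Theta(k/n)$ and to the bottom supply with weight $A^{5n+1}(1-\Theta(k/n))$.

All values lie in $[e^{-s},1]$. By (5.1), a node whose children belong to group $i$ has their mean value with weights $p_i$ and $1-p_i$, up to $O(1/A)$. A leaf has the value $1-(1-e^{-s})\Theta(k/n)+O(1/A)$. As $A\to\infty$, we obtain uniformly

$$\frac{1-\xi_{\rm root}}{1-e^{-s}}\to\sum_k\Theta(k/n)\prod_{i=0}^4\binom n{k_i}p_i^{k_i}(1-p_i)^{n-k_i}.$$

The right side tends uniformly to $\Theta(p)$ as $n\to\infty$. Finally, multiplying all weights by a small constant leaves (5.1) unchanged. □

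**5.2. Realization by a Doping Profile.** Each cell will have one input and one output signal on each of its four sides. An output is the input of the neighbouring cell. Inputs on the side of the wafer are unconstrained. Each cell also has a fifth output, its *load signal* $\tau_K$. A *rule* is a continuous map $F:[U/2,U]\times[0,1]^4\to[0,1]^5$.

**PROPOSITION 5.2.** *Let $U,\delta>0$ and a finite set of rules be given. There are a technology and constants $\theta,t>0$ with the following property. From any assignment of rules $F_K$ to the cells one can compute a doping $C$ in polynomial time, such that every $\theta$-steady state of $C$ at a bias $s\in[U/2,U]$ has signals satisfying:*

(i) *The five outputs of $K$ are within $\delta$ of $F_K$ evaluated at $s$ and the inputs of $K$.*

(ii) *Each signal $y$ satisfies $|V(z)-\Psi(z)-sy|\le\delta U$ at some point $z$. The point and the function $\Psi$ do not depend on the state or the bias.*

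(iii) $\displaystyle\Big|\frac{j}{t(1-e^{-s})}-\frac1{m^2}\sum_Ke^{s\tau_K}\Big|\le\delta.$

*Proof.* For each rule take five networks from Lemma 5.1 with common supplies and inputs. Choose them with error at most $\delta/2$ and total weight at most $\delta e^{-U}/2$. Add one *load edge* of weight $1$ between the supplies, gated by the fifth root.

We choose a small $\kappa\in(0,1)$, then a geometric layout, and then a large $t$. Constants $c_0$ depend only on $U$ and the networks. Constants $c$ may also depend on $\kappa$ and the layout. Neither depends on $t$ or $m$.

*Step 1: Layout.* Fix $\varrho\in(0,1/4)$ such that

$$2U|1-q^{-2}|<\kappa/4\qquad\text{for }1-\varrho\le q\le1+2\varrho.\tag{5.2}$$

For each node $a$ of a cell choose a centre $z_a$, so that the closed balls of a common radius $2r$ about the centres are disjoint and lie inside the cell. For the edges choose disjoint closed cubes of a common side $\ell$, with

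$$Z_E\subset\{(1+\varrho)r<|x-z_{E^*}|<(1+2\varrho)r\}.$$

Assign two opposite faces of $Z_E$ to the two ends of $E$.

The *body* $D_a$ of a node is a connected Lipschitz domain. It consists of the ball of radius $(1+\varrho)r$ about $z_a$, short prisms extending the faces assigned to $a$, and thin connecting tubes. A supply has a further tube ending on a patch of its contact. An input or side output has a tube ending at a fixed port in the interior of the appropriate side. The ports match, so an output and the neighbouring input form one body and count as one node.

In three dimensions the tubes can be routed so that different bodies have disjoint closures, meet the cubes only in their assigned faces, and meet cell boundaries only at these patches and ports. We fix one such layout for each rule.

*Step 2: The doping.* Set $\lambda^2=t^3$ and

$$\hat\sigma=\begin{cases}t^4&\text{on the balls of radius }r\text{ about the centres},\\ t^2&\text{on the rest of the bodies},\\ tg_E/\ell&\text{on }Z_E,\\ 1&\text{elsewhere.}\end{cases}$$

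Let $\nu=t^{-9}$. Reflect $\log\hat\sigma$ evenly and mollify it with a radial kernel of radius $\nu$. Multiply the result by a smooth cutoff in $x_3$ that vanishes within distance $\nu$ of the contacts and equals one beyond distance $2\nu$. Call this function $\Psi$. For large $t$,

$$0\le\Psi\le4\log t,\qquad\|e^{\pm\Psi}-\hat\sigma^{\pm1}\|_{L^1(K)}\le t^{-2}.\tag{5.3}$$

Following [5], we define the doping from the potential: $C^\sharp=2\sinh\Psi-\lambda^2\Delta\Psi$. It vanishes near the contacts and has only finitely many different restrictions to cells, each determined by the neighbouring rules. Approximate these restrictions to within $\theta$ in $L^2(K)$ by rational voxel functions vanishing next to the contacts. This defines the technology, and $C$ is obtained by table look-up.

Let $V_0$ be the equilibrium potential of a doping $\tilde C$ within $\theta$ of $C$ in every cell. By comparison, $|V_0-\Psi|\le z$, where $-\lambda^2\Delta z=|\tilde C-C^\sharp|$ with homogeneous boundary conditions. By Lemma 3.2 we can choose $\theta$ so small that

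$$|V_0-\Psi|\le\kappa.\tag{5.4}$$

Now take any steady state of $\tilde C$ at bias $s$, and put $\sigma=e^V$ and $\varphi=V-V_0$. Lemma 3.1 gives $e^{\Psi-1}\le\sigma\le e^{\Psi+1+U}$. Let $\xi_a$ be the contact value if $a$ is a supply, and the mean of $u$ over $D_a$ otherwise. The signal of $a$ is $-s^{-1}\log\xi_a\in[0,1]$.

*Step 3: Energy.* We use three kinds of Lipschitz functions with values in $[0,1]$. All are constant on each body and affine on each cube.

- For a node $a$ that is not a supply, $w_a$ equals one on $D_a$. It vanishes on the other bodies, on the contacts, and outside the cells meeting $D_a$.
- The function $w$ equals one on the top contact and the top supplies. It vanishes on the bottom contact and the other bodies.
- The function $\zeta$ equals one on a given cell $K$ and on the bodies meeting it. It vanishes on the other bodies and outside the surrounding $3\times3$ cells.

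Only finitely many local configurations occur, so the Lipschitz constants can be taken to be at most $c$. By (5.3), each such function $\chi$ satisfies, in every cell and for large $t$,

$$\int_{K\setminus\bigcup Z_E}\sigma|\nabla\chi|^2\le c,\qquad\int_K\sigma|\nabla\chi|^2\le e^{1+U}t\sum_{E\text{ in }K}g_E+c\le c_0t.\tag{5.5}$$

Test the equation for $u$ with $\zeta^2(u-\bar u)$, where $\bar u=1-(1-e^{-s})w$. Since $|u-\bar u|\le1$, Young's inequality and (5.5) give

$$\int_K\sigma|\nabla u|^2\le c_0t.\tag{5.6}$$

*Step 4: The bodies are almost equipotential.* By (5.3), $\int_{D_a}\sigma^{-1}\le ct^{-2}$. Together with (5.6), this gives $\int_{D_a}|\nabla u|\le ct^{-1/2}$. The Poincaré and trace inequalities in $W^{1,1}(D_a)$ yield

$$\|u-\xi_a\|_{L^1(D_a)}+\|u-\xi_a\|_{L^1(\partial D_a)}\le ct^{-1/2}.\tag{5.7}$$

Write $q=|x-z_a|/r$. On the shell $1+\varrho/4<q<1+3\varrho/4$ we have $\Psi=2\log t$, so the ellipticity ratio there is independent of $t$. The local boundedness estimate [9, Theorem 8.17], with (5.7) and $|u-\xi_a|\le1$, bounds $|u-\xi_a|$ by $ct^{-1/4}$ on the middle sphere. The maximum principle extends this bound inward. For large $t$, therefore,

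$$|\log(u/\xi_a)|\le\kappa/4\qquad\text{for }q\le1+\varrho/2.\tag{5.8}$$

*Step 5: The gates control the potential.* Put $H=3\kappa/4+2U(1-q^{-2})$ for $1-\varrho\le q\le2$, and extend $H$ smoothly inward with values in $(\kappa/2,\kappa)$. By (5.2), $H>\kappa/2$ everywhere and $H<\kappa$ for $q\le1+2\varrho$. Moreover, $H\ge U$ at $q=2$, and $\Delta H=-4Ur^{-2}q^{-4}\le-1/c$ for $q\ge1-\varrho$.

Let $\psi=-\log\xi_a$, and consider (3.2) on the set where $\varphi>\psi+H$. The hole term of $f$ is bounded because $V_0\ge-1$. For large $t$ we have two cases.

- If $q\le1-\varrho$, then $e^{V_0}\ge t^4/e$, and $e^\varphi u\ge e^{\kappa/4}$ by (5.8). Thus $f\ge t^4/c-c\ge t^3\Delta H$.
- If $1-\varrho<q<2$, then $f\ge-ct^2\ge t^3\Delta H$. Indeed, the electron term is positive for $q\le1+\varrho/2$, and $e^{V_0}\le et^2$ for larger $q$.

Hence $\Delta(\varphi-\psi-H)\ge0$ wherever $\varphi-\psi-H>0$. The positive part of this function vanishes at $q=2$, and testing with it gives $\varphi\le\psi+H$.

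Where $\varphi<\psi-H$, (5.8) gives $e^\varphi u\le e^{-\kappa/4}$ for $q\le1+\varrho/2$. The same two cases then give $f\le-t^3\Delta H$, and so $\varphi\ge\psi-H$. With (5.4), we conclude that

$$|V-\Psi+\log\xi_a|\le2\kappa\qquad\text{for }|x-z_a|\le(1+2\varrho)r.\tag{5.9}$$

This proves (ii) if $2\kappa\le\delta U$.

*Step 6: The network equations.* Let $\chi$ be $w_a$ or $w$, with value $\chi_b$ on $D_b$. We claim that

$$\Big|\frac1t\int_K\sigma\nabla u\cdot\nabla\chi-\sum_{E=bb'\text{ in }K}\frac{g_E}{\xi_{E^*}}(\xi_b-\xi_{b'})(\chi_b-\chi_{b'})\Big|\le c_0\kappa+ct^{-1/2}.\tag{5.10}$$

By (5.5) and (5.6), the integral outside the cubes is $O(t^{1/2})$. On $Z_E$, replace $\sigma$ by the constant $\sigma_E=tg_E/(\ell\xi_{E^*})$. At distance more than $\nu$ from $\partial Z_E$, (5.9) gives $|\sigma-\sigma_E|\le c_0\kappa\sigma$, so the replacement costs at most $c_0\kappa t$. In the remaining layer it costs at most $ct^4\nu^{1/2}\|\nabla u\|_{L^2(K)}\le c$. Integrating along the axis of the cube and using (5.7) on its end faces, we get

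$$\int_{Z_E}\sigma_E\nabla u\cdot\nabla\chi=\sigma_E\,\ell\,(\chi_b-\chi_{b'})\big(\xi_b-\xi_{b'}+O(t^{-1/2})\big).$$

This proves (5.10).

For $\chi=w_a$ the integrals sum to zero. So (5.1) holds with a defect of at most $c_0\kappa+ct^{-1/2}$. Given the bias and the inputs, these equations are linear, and their matrices range over a compact set of invertible matrices determined by the networks. Taking $\kappa$ small and then $t$ large proves (i).

Finally, the electron current equals $-\int_\Omega\sigma\nabla u\cdot\nabla w$. In (5.10), the load edge of $K$ contributes $t(1-e^{-s})e^{s\tau_K}$ to this current, and the other edges contribute at most $t(1-e^{-s})\delta/2$. The hole current per unit area is bounded independently of $t$, by (3.3) and $V\ge-1$. This proves (iii). □

**5.3. A Device with Exponentially Many Reversals.** From now on $\delta\le10^{-3}$. In a $\theta$-continuation we discard all terms up to the last one with bias below $U/2$. The first remaining bias is then at most $0.501U$. By (2.2) and (ii), consecutive values of any signal satisfy $(U/2)|y^{k+1}-y^k|\le0.002U+2\delta U$. Hence

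$$\text{every signal changes by less than }0.01\text{ in one step.}\tag{5.11}$$

Let $S:[0,1]\to\mathbb R$ be continuous, with

$$S=\tfrac14\ \text{ on }[0,0.3]\cup[0.54,0.62],\qquad S=\tfrac34\ \text{ on }[0.38,0.46]\cup[0.7,1],$$

and linear on the remaining intervals. Let $T$ denote truncation to $[0,1]$.

A *chain* consists of successive neighbouring cells $K_0,\dots,K_{n+1}$. The cell $K_i$ sends a signal $q_i$ to $K_{i+1}$, which returns a copy $q_i'$. The rule for $q_0$ is $2s/U-1$. For $1\le i\le n$, the rule for $q_i$ is $T(q_i'+q_{i-1}-S(q_i'))$. Since $S$ has Lipschitz constant $6.25$, property (i) gives

$$|q_i-T(q_i+q_{i-1}-S(q_i))|\le9\delta<0.01.$$

Consequently,

$$q_i\le0.99\ \Rightarrow\ q_{i-1}\le S(q_i)+0.01,\qquad q_i\ge0.01\ \Rightarrow\ q_{i-1}\ge S(q_i)-0.01.\tag{5.12}$$

Call a signal *low* if it is at most $0.3$, and *high* if it is at least $0.7$. Then

$$S(q_i)=\tfrac14\ \Rightarrow\ q_{i-1}\text{ is low},\qquad S(q_i)=\tfrac34\ \Rightarrow\ q_{i-1}\text{ is high}.\tag{5.13}$$

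Also by (5.12), $q_{i-1}<0.24$ forces $q_i<0.01$, and $q_{i-1}>0.76$ forces $q_i>0.99$. Thus all $q_i$ are low at the first index and high at the last.

*Proof of Theorem 2.4.* A *sweep* of $q_i$ is an interval of indices with $q_i$ low at one end and high at the other. Consider a sweep of $q_i$ with $i\ge1$. After reversing the order if necessary, assume it runs from low to high.

Split it at the first index with $q_i\ge0.38$ and at the last index with $q_i\le0.62$. By (5.11), the values there lie in $[0.38,0.39]$ and $[0.61,0.62]$, and the two indices occur in this order. By (5.13), the three pieces are sweeps of $q_{i-1}$.

The whole sequence is a sweep of $q_n$, so it splits into $3^n$ sweeps of $q_0$. In each of them the bias crosses $[0.66U,0.84U]$. A chain winding through all cells has $n=m^2-2$. □

In the first of the three pieces $q_i\le0.4$ throughout, and in the last $q_i\ge0.6$. Choosing one of these two pieces for $i=n,\dots,1$ gives the following.

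**LEMMA 5.3.** *For every $b\in\{0,1\}^n$, every $\theta$-continuation contains a sweep of $q_0$ during which $q_i\le0.4$ if $b_i=0$, and $q_i\ge0.6$ if $b_i=1$.*

**5.4. A Device Testing Satisfiability.** In the terminology of [8], a signal is *pure* with value $b\in\{0,1\}$ if it is within $\delta$ of $b$. Let $R(y)=T(3y-1)$. Wires use the rule $R$. The gates NOT, AND and OR use $1-R(y)$, $\min(R(y),R(y'))$ and $\max(R(y),R(y'))$.

Pure inputs give the correct pure outputs, so errors do not accumulate. Moreover, AND gives a pure zero as soon as one input is a pure zero.

A cell can also bend a wire, branch it, or let two wires cross. We place the chain along a straight line and use the two free sides of $K_{i+1}$ to emit functions of $q_i$. Giving each connection its own rows and columns, we can attach any circuit, with or without cycles, within a square of polynomial size. Only finitely many rules are needed.

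Next enlarge the wafer until this square occupies at most a fraction $\delta$ of it. Distribute the output of the circuit by wires to all added cells, and use it there as the load signal. By (iii),

$$\text{output pure with value }b\quad\Rightarrow\quad j=t(1-e^{-s})\big(e^{sb}+O(\delta)\big),\tag{5.14}$$

where the implied constant depends only on $U$. Put $j_0=t(1-e^{-U})$ and $j_1=e^Uj_0$.

*Proof of Theorem 2.3.* Apply the construction with $U'=4U/3$ in place of $U$, so that $U=0.75U'$. Given a formula in conjunctive normal form with $n$ variables, take a chain with signals $q_0,\dots,q_n$. Represent the $i$th variable by $T(10q_i-5)$ and its negation by $T(5-10q_i)$. Feed these signals into the OR and AND gates of the formula, and call the resulting doping $C^*$.

Choose $B$ by Lemma 3.1 so that all steady states of $C^*$ at bias $U$ are admissible. Put $D=(j_1-j_0)/4$, and take $M$ large enough to bound $C^*$ and $j_1+D$. We choose $\delta$ so small that the error in (5.14) at $s=U$ is at most $D$. This choice does not depend on $t$.

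Suppose the formula is unsatisfiable, and consider any $\theta$-steady state at bias $U$. For each variable, at least one of its two literal signals is a pure zero. Select one such literal per variable, and consider the assignment that makes the selected literals false. Some clause fails under this assignment, so all its literals are pure zeros. The output is then a pure zero, and $|j-j_0|\le D$.

Suppose the formula is satisfiable. Apply Lemma 5.3 to a satisfying assignment and to continuations along the branch with steps tending to zero. This gives exact steady states with output one whose biases tend to $U$. By compactness and (3.3), there is a steady state at bias $U$ with $|j-j_1|\le D$.

For $j^*=j_1$, we therefore have $\mathcal J(C^*)\le D^2/2$ in the satisfiable case and $\mathcal J(C^*)\ge9D^2/2$ otherwise. A gap persists for a nearby rational $j^*$. This proves (a).

For (b), let $\mu=\min(\theta/(2m),D)$, and let $j^*$ range over $O(m)$ rational points that are $\mu$-dense in $[j_1-D,j_1+D]$. In the satisfiable case, $\inf Q\le\mu^2/2$ for one of these targets. In the unsatisfiable case, every $W$ satisfies $\|C[W]-C^*\|_{L^2(\Omega)}>\theta$ or $|j-j^*|\ge2D$. Then $\inf Q\ge2\mu^2$ for all targets. An accuracy of $\mu^2/2$, which is of order $m^{-2}$, separates the two cases. □

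**5.5. A Device with Memory.** The following problem is PSPACE-hard: given a Boolean circuit $\pi:\{0,1\}^d\to\{0,1\}^d$, a word $x$, and $n$ in unary, find the first bit of the iterate $\pi^{2^n}(x)$. To see this, let $\pi$ be the transition map of a space-bounded Turing machine, with halting configurations fixed.

We use the three sweeps of the chain to compute half of the iterations, reset, and compute the other half. This recursion is modelled on Bennett's reversible simulation [4].

*Proof of Theorem 2.5(b).* Take a chain and $d$-tuples of signals $X_0,\dots,X_n$, $M_1,\dots,M_n$ and $Y$. The tuple $X_n$ is the constant $x$, and $Y$ is computed from $X_0$ by the circuit $\pi$. For $i\ge1$, the rules are, bit by bit,

$$X_{i-1}=(1-R(a_i))R(X_i)+R(a_i)R(M_i),$$

$$M_i=(1-R(b_i))R(Y)+R(b_i)R(M_i').$$

Here $M_i'$ is the copy of $M_i$ returned by the adjacent cell, and the other arguments arrive through wires. The chain emits $a_i=T(25(q_i-0.56))$ and $b_i=T(25(q_i-0.40))$.

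Thus $X_{i-1}$ reads $X_i$ when $q_i\le0.56$, and reads $M_i$ when $q_i\ge0.60$. The register $M_i$ reads $Y$ when $q_i\le0.40$, and reads itself when $q_i\ge0.44$.

*Claim.* Suppose that, on an interval $[k_0,k_1]$ of a $\theta$-continuation, $X_i$ is pure with constant value $w$. If $q_i$ is low at $k_0$ and high at $k_1$, then $Y$ is pure at $k_1$ with value $\pi^{2^i}(w)$.

This is clear for $i=0$. Assume it for $i-1$, and put $w'=\pi^{2^{i-1}}(w)$. All indices below lie in $[k_0,k_1]$.

First, $Y$ is pure with value $w'$ at every index $k$ with $q_i\in[0.38,0.46]$. Indeed, let $k'$ be the last earlier index with $q_i\ge0.54$, or $k_0$ if there is none. By (5.11), $q_i\le0.55$ on $[k',k]$, so $X_{i-1}$ has the pure value $w$ there. By (5.13), $q_{i-1}$ is low at $k'$ and high at $k$. The induction hypothesis applies.

Second, let $k_2$ be the last index with $q_i\le0.40$. There $q_i\ge0.39$, so $M_i$ has the pure value $w'$. It keeps this value up to $k_1$. To see this, suppose it has the value at one index. At the next index, $R(M_i')=w'$ by (5.11). Either $q_i\ge0.44$ and the register reads only itself, or $q_i\in(0.40,0.44)$ and $R(Y)=w'$ as well. In both cases its rule has the value $w'$.

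Third, let $k_3>k_2$ be the last index with $q_i\le0.62$. On $[k_3,k_1]$ we have $q_i\ge0.61$, so $X_{i-1}$ has the pure value $w'$. By (5.13), $q_{i-1}$ is low at $k_3$ and high at $k_1$. By the induction hypothesis, $Y$ has the pure value $\pi^{2^{i-1}}(w')=\pi^{2^i}(w)$ at $k_1$. This proves the claim.

Use the first bit of $Y$ as the output. By the claim for $i=n$ and (5.14), every $\theta$-continuation ends with current $j_b(1+O(\delta))$, where $b$ is the first bit of $\pi^{2^n}(x)$. In particular, this holds for every state of the branch at bias $U$. Since $j_1/j_0=e^U>\alpha^2$, an approximation within the factor $\alpha$ determines $b$ when $\delta$ is small. □

## 6. Conclusions.

On wafers of growing area, the exchange of variables of Burger and Pinnau leads to globally near-optimal designs at linear cost. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can even evaluate the objective at an arbitrary given doping. The exponential lower bound for voltage continuation needs no complexity assumption. These statements are compatible because a designer may alter the doping along sparse seams at small cost, which destroys long-range interactions that a simulation must respect.

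The results have several limits. The design method is asymptotic, with a constant too large for direct use, and it needs the bound on the space charge. It produces one exact steady state of the designed device, without guaranteeing that this state is unique, stable or on the branch. The hard devices are worst-case constructions in three dimensions, with fixed but very large doping levels. Finally, Corollary 2.2 allows a small mismatch between the dopings at different voltages. Whether a linear-time method exists with an exactly common doping remains open.
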